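# Bounded interpolation and norming sets near the critical size for all weak Chebyshev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $U$ be an $n$-dimensional weak Chebyshev space of real continuous functions on a compact subset of the line, let $S$ be a set of Fekete points of $U$, and let $1\le k\le n$. We prove that, after deleting at most $k$ points from $S$, there is a linear interpolation operator into $U$ of uniform norm at most $Cn/k$. After adding at most $k$ points to $S$, one obtains a norming set with constant at most $Cn/k$. The constant $C$ is absolute, and in both statements the order $n/k$ is optimal for this class of spaces. We also obtain $L^p$ Marcinkiewicz–Zygmund inequalities with at most $(1+\varepsilon)n$ knots, for $1\le p<\infty$ and every finite measure that induces a norm on $U$. As an application, we estimate the covering numbers for Mercer kernels that have a weak Chebyshev expansion with polynomially decaying tails.

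*Keywords:* Chebyshev spaces; Fekete points; Lebesgue constant; Norming sets; Mercer kernels; Covering number

## 1. Introduction

Let $X$ be a compact subset of $\mathbb R$, and let $C(X)$ be the space of real continuous functions on $X$ with the uniform norm $\|\cdot\|$. For a Mercer kernel $K$ on $X$, let $B_R$ be the ball of radius $R$ in its reproducing kernel Hilbert space. The least number of balls of radius $\eta$ in $C(X)$ that cover $B_R$ is written $\mathcal N(B_R,\eta)$.

Zhou [20,21] reduced upper and lower estimates for $\mathcal N(B_R,\eta)$ to the choice of good knots. Sheng, Wang and Li [18] made this choice for kernels expanded in Legendre polynomials, using two properties of the Gauss knots. Data at these knots can be interpolated stably, and $N$ of them form a norming set for the polynomials of degree at most $N/2$. Their proofs use Gauss quadrature and Bernstein's inequality. These tools are not available for the eigenfunctions of other kernels, where often only Sturm's bound on the number of sign changes is known. We show that this bound alone produces knots of both kinds, in nearly the critical number.

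An $n$-dimensional space $U\subset C(X)$ is a *weak Chebyshev space* if it has a basis with

$$\det\big(u_i(x_j)\big)_{i,j=1}^n\ge0\qquad\text{for all }x_1<\dots<x_n. \tag{1}$$

On an interval this means that no element of $U$ has more than $n-1$ sign changes [11]. Examples are all Haar spaces on an interval, Müntz polynomials, real exponential sums, weighted polynomials on any compact real set, and continuous splines of any degree with any breakpoints (see [17]).

Write $\Delta(\{x_1,\dots,x_n\})$ for the modulus of the determinant in (1). A *Fekete set* is an $n$-point set $S$ maximizing $\Delta$. Its Lagrange functions are bounded by $1$, so its Lebesgue constant is at most $n$. With exactly $n$ knots, this order cannot be improved for weak Chebyshev spaces.

Our main result is that deleting or adding $k$ points divides this bound by $k$, up to an absolute constant. Thus every Fekete set contains at least $(1-\varepsilon)n$ knots that admit interpolation with Lebesgue constant $O(1/\varepsilon)$. It is also contained in a norming set of at most $(1+\varepsilon)n$ knots with constant $O(1/\varepsilon)$. No smoothness is assumed.

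For polynomials on an interval, bounded interpolation with a small surplus of degree goes back to Bernstein [2] and Erdős [7]; see also [8]. Marzo and Ortega-Cerdà [14] obtained sampling and interpolation sets on spheres from Fekete points of slightly different degrees. The usual device in such proofs is to multiply Lagrange functions by peaking polynomials of low degree, which has no meaning in a general Chebyshev space.

Norming sets of size proportional to the dimension are known for polynomials on convex bodies [5] and on uniformly perfect subsets of the line [15]. For splines, Demko [6] constructed interpolation whose bound depends only on the degree. For arbitrary $n$-dimensional spaces, $2n$ knots give a norming constant $O(\sqrt n)$, while a bounded constant may require exponentially many knots (see [4,12]). We know of no earlier result of near-critical size for general Chebyshev spaces.

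The proof rests on an inequality for the off-diagonal minors of a totally nonnegative matrix. It lets us cut a Chebyshev space into two almost independent Chebyshev spaces at the cost of few dimensions. The recursive use of such cuts follows the separator method of Lipton and Tarjan [13]. The selection of rows and columns by maximal determinants is the maximal volume principle of Goreinov and Tyrtyshnikov [9]. The resulting block structure resembles Hackbusch's hierarchical matrices [10].

Section 2 contains the cutting lemma and the interpolation theorem. Section 3 treats norming sets in the uniform norm and in $L^p$. Section 4 returns to covering numbers.

We write $|Q|$ for the cardinality of $Q$ and $\|f\|_Q=\max_Q|f|$. The submatrix of $L$ with rows $I$ and columns $J$ is $L[I,J]$, and an empty determinant equals $1$. The letter $C$ denotes absolute constants. They are large, and we do not try to optimize them.

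## 2. The interpolation estimates

**Theorem 2.1.** *Let $U\subset C(X)$ be a weak Chebyshev space of dimension $n$, let $S$ be a Fekete set of $U$, and let $1\le k\le n$ be an integer. There are a set $S^-\subset S$ with $|S^-|\ge n-k$ and functions $f_j\in U$, $j\in S^-$, such that*

$$f_j(i)=\delta_{ij}\quad(i,j\in S^-),\qquad \sum_{j\in S^-}|f_j(x)|\le C\,\frac nk\quad(x\in X). \tag{2}$$

*For every $1\le k<n$ there is an $n$-dimensional weak Chebyshev space on $[0,1]$ in which every linear interpolation operator at $n-k$ or more knots has norm at least $n/(4k)$.*

**Corollary 2.1.** *For $0<\varepsilon<1$, every $n$-dimensional weak Chebyshev space $U\subset C(X)$ contains a subspace of dimension $d\ge(1-\varepsilon)n$ that is $(C/\varepsilon)$-isomorphic to $\ell_\infty^d$ and is the range of an interpolating projection on $C(X)$ of norm at most $C/\varepsilon$.*

The proof needs three lemmas. A matrix is *totally nonnegative* if all its minors are nonnegative. We use two classical facts about such matrices (see [16]).

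* *Whitney's theorem:* each is a limit of matrices all of whose minors are positive.
* *Fischer's inequality:* if a square one is split into consecutive diagonal blocks, its determinant is at most the product of their determinants. In particular, if all entries are at most $1$, then so are all minors.

**Lemma 2.1.** *Let $B=\begin{pmatrix}B_{11}&B_{12}\\ B_{21}&B_{22}\end{pmatrix}$ be totally nonnegative, with $r\times r$ blocks, $r\ge2$, and entries at most $1$. Then*

$$\det B_{12}\,\det B_{21}\le2^{-r(r-1)/6}.$$

**Proof.** By Whitney's theorem and rescaling, we may assume that all minors lie in $(0,1]$. Write $\det B_{12}\det B_{21}=2^{-\lambda}$. Let $M_q(i,j)$ be the minor with $q$ consecutive rows starting at $i$ and $q$ consecutive columns starting at $j$. The Desnanot–Jacobi identity reads

$$M_q(i,j)M_q(i+1,j+1)=M_q(i+1,j)M_q(i,j+1)+M_{q+1}(i,j)M_{q-1}(i+1,j+1). \tag{3}$$

Drop the last term and multiply the resulting inequalities over a rectangle of indices. For $1\le i,j\le r-q+1$ this gives

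$$M_q(i,j)\,M_q(j+r,i+r)\ge M_q(i,i+r)\,M_q(j+r,j).$$

The factors on the right are principal minors of $B_{12}$ and $B_{21}$ with consecutive indices. By Fischer's inequality they are at least $\det B_{12}$ and $\det B_{21}$. Hence every minor $M_q(i,j)$ inside $B_{11}$ lies in $[2^{-\lambda},1]$.

For $1\le q\le r-1$ and $1\le i,j\le r-q$, write (3) as $P=P'+P''$. Since $P^2\ge4P'P''$,

$$\log_2(P/P')+\log_2(P/P'')\ge2. \tag{4}$$

For fixed $q$, the product of $P/P'$ over $i,j$ telescopes to

$$\frac{M_q(1,1)M_q(e,e)}{M_q(1,e)M_q(e,1)}\le2^{2\lambda},\qquad e=r-q+1.$$

Next fix $d=j-i$, which takes $2r-3$ values. Let $g(s,t)$ be the minor with rows $s,\dots,t$ and columns $s+d,\dots,t+d$. Let $[s_0,t_0]$ be the largest range of rows for which this minor lies inside $B_{11}$. With $s=i$ and $t=i+q$, the product of $P/P''$ over the triples with $j-i=d$ is

$$\prod_{s_0\le s<t\le t_0}\frac{g(s,t-1)\,g(s+1,t)}{g(s,t)\,g(s+1,t-1)}=\frac{\prod_{s=s_0}^{t_0}g(s,s)}{g(s_0,t_0)}\le2^\lambda .$$

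There are $(r-1)r(2r-1)/6$ triples $(q,i,j)$. Summing (4) over them, we obtain

$$\frac{(r-1)r(2r-1)}3\le\big(2(r-1)+2r-3\big)\lambda\le2(2r-1)\lambda .\qquad\square$$

We now work on a finite set $Z\subset\mathbb R$. Call a space $V$ of real functions on $Z$ *admissible* if $\sigma V$ satisfies (1) for some $\sigma:Z\to\{-1,1\}$. Multiplication by a positive function preserves admissibility.

Let $T$ be a Fekete set of $V$, with Lagrange functions $\ell_j$, $j\in T$. Put $L=(\ell_j(x))_{x\in Z\setminus T,\,j\in T}$. By Cramer's rule, for $|I|=|J|$,

$$|\det L[I,J]|=\frac{\Delta((T\setminus J)\cup I)}{\Delta(T)}\le1. \tag{5}$$

Arrange $Z$ on a circle in its natural order. An *arc* is a possibly empty set of consecutive points on this circle. Fix $r\ge2$ and put $\rho=2^{-(r-1)/12}$. A pair $(E,F)$ of disjoint arcs is *thin* if all minors of order $r$ of

$$L[E\setminus T,F\cap T]\quad\text{and}\quad L[F\setminus T,E\cap T] \tag{6}$$

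have modulus at most $\rho^r$. A pair is automatically thin when one of its arcs has at most one point.

**Lemma 2.2.** *Let $V$ be admissible, with Fekete set $T$.*

(i) *If $T'\subset T$ and $T'\subset Z'\subset Z$, then the restriction of $\{f\in V:f=0\text{ on }T\setminus T'\}$ to $Z'$ is admissible and has $T'$ as a Fekete set.*

(ii) *If $(E,F)$ is thin, every minor of order $s$ of the matrices (6) has modulus at most $\min\{1,\rho^{s-r}\}$.*

(iii) *If $E_1,E_2,E_3,E_4$ are disjoint arcs in cyclic order, then $(E_1,E_3)$ or $(E_2,E_4)$ is thin.*

**Proof.** Changes of sign do not affect the statements, so we assume (1).

(i) The space has the basis $\ell_j$, $j\in T'$. Its determinant at an increasing tuple $Q$ vanishes if $Q$ meets $T\setminus T'$. Otherwise it equals

$$\pm\frac{\Delta(Q\cup(T\setminus T'))}{\Delta(T)}\prod_{x\in Q}(-1)^{|\{t\in T\setminus T':\,t<x\}|},$$

where the first sign does not depend on $Q$. Both assertions follow.

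For (ii) and (iii) we first prove a claim. *If $E,F$ are disjoint arcs, list the rows of $L[E\setminus T,F\cap T]$ in the positive direction and its columns in the negative direction. Then the matrix becomes totally nonnegative after changing the signs of some rows and columns.*

Moving the first point of $Z$ to the end, and multiplying the values there by $(-1)^{\dim V-1}$, preserves (1). We may therefore assume that $E$ precedes $F$. Put $\nu(z)=|\{t\in T:t<z\}|$, and take rows and columns

$$x_1<\dots<x_s<j_s<\dots<j_1.$$

The corresponding minor is $\Delta(T)^{-1}$ times the determinant (1) at $T$, with each $j_b$ replaced in its position by $x_b$. Make these replacements for $b=s,\dots,1$, sorting after each one. The pairs are nested, so the $b$th replacement takes $\nu(j_b)-\nu(x_b)$ transpositions. Thus $\big((-1)^{\nu(x)+\nu(j)}\ell_j(x)\big)$ is totally nonnegative, which proves the claim.

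(ii) This follows from the claim, Fischer's inequality with blocks of order $r$, and (5).

(iii) If neither pair is thin, each has a minor of order $r$ with modulus greater than $\rho^r$. After rotating the labels, the rows of these two minors lie in $E_1$ and $E_2$, and their columns lie in $E_3$ and $E_4$. By the claim they are, up to signs, the off-diagonal blocks of a totally nonnegative matrix of order $2r$ with entries at most $1$. This contradicts Lemma 2.1. $\square$

**Lemma 2.3.** *There is an absolute constant $k_0$ with the following property. Let $V$ be admissible, with Fekete set $T$. Give each $j\in T$ a mass $a_j\in(0,1]$, write $a(Q)=\sum_{j\in Q}a_j$, and suppose that $k:=a(T)>k_0$. Put $\gamma=k^{-1/2}$. Then there are partitions*

$$T=T_0\cup T_1\cup T_2,\qquad Z\setminus T=Y_1\cup Y_2$$

*with $a(T_0)\le1/k$ and $k/4-1\le a(T_i)\le3k/4+1$ for $i=1,2$, such that the following holds.*

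*Let $I\subset Z\setminus T$ and $J\subset T$ have $q$ elements each. Suppose that, for some $i\in\{1,2\}$, either*

(a) *$J\subset T_i$ and $s=|I\cap Y_{3-i}|$, or*

(b) *$I\subset Y_i$ and $s=|J\cap T_{3-i}|$.*

*Then*

$$k^{5s}e^{-\gamma q}\,|\det L[I,J]|\ge1\quad\Longrightarrow\quad q\le k^{3/4}. \tag{7}$$

**Proof.** Put $h=\lceil2\log_2k\rceil$ and $t=4h+5$. Take the least $r\ge2$ for which $\rho\le(k^6t^2)^{-1}$. Both $t$ and $r$ are $O(\ln k)$. The mass of an arc $E$ means $a(E\cap T)$.

*Step 1: two large arcs.* Divide the circle into four arcs with masses in $[k/4-1,k/4+1]$. By Lemma 2.2(iii), two opposite arcs $E,F$ form a thin pair. Call the other two arcs the gaps.

Write a nonempty gap as $G_1\cup\{z\}\cup G_2$, where $G_1$ adjoins $E$, $G_2$ adjoins $F$, and each has at most half the mass of the gap. Apply Lemma 2.2(iii) to $E,G_1,G_2,F$. If $(E,G_2)$ is thin, attach $G_2$ and $z$ to $F$. Otherwise $(G_1,F)$ is thin, and we attach $G_1$ and $z$ to $E$. In either case $E\times F$ grows by two thin rectangles, and the mass of the gap is at least halved.

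After at most $h$ such steps for each gap, both gaps have mass at most $1/(2k)$. Set $T_1=T\cap E$ and $T_2=T\cap F$, and let $T_0$ be the rest of $T$. The bounds on the masses hold.

*Step 2: the remaining points.* In each remaining gap, let $G_1$ be the longest arc adjoining $E$ for which $(G_1,F)$ is thin. If $G_1$ is not the whole gap, let $z$ be the next point and $G_2$ the rest. Then $(G_1\cup\{z\},F)$ is not thin, so $(E,G_2)$ is thin.

Let $Y_1$ consist of the points outside $T$ that lie in $E$ or in one of the two arcs $G_1$. Let $Y_2$ be the rest of $Z\setminus T$. By construction, each of $L[Y_1,T_2]$ and $L[Y_2,T_1]$ is a sum of at most $t$ matrices, each a block (6) of a thin pair extended by zeros.

*Step 3: the minors.* A minor of order $s$ of a sum of $t$ matrices expands into at most $t^{2s}$ signed products of minors of the summands. In each product the orders add up to $s$. By Lemma 2.2(ii), each minor of order $s$ of $L[Y_1,T_2]$ or $L[Y_2,T_1]$ therefore has modulus at most

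$$t^{2s}\min\{1,\rho^{s-tr}\}\le k^{-6s}e^{g},\qquad g=tr\ln(k^6t^2)=O(\ln^3k).$$

Expand $\det L[I,J]$ along the $s$ rows in $Y_{3-i}$ in case (a), and along the $s$ columns in $T_{3-i}$ in case (b). The complementary minors have modulus at most $1$ by (5). Hence

$$k^{5s}|\det L[I,J]|\le e^g\binom qs k^{-s}\le e^{g+q/k}.$$

The hypothesis in (7) now gives $q\le g/(k^{-1/2}-k^{-1})$, which is at most $k^{3/4}$ for large $k$. $\square$

Put $A(k)=2-k^{-1/4}$. We enlarge $k_0$ so that $k_0\ge5\cdot200^4$ and so that the following holds. In the setting of Lemma 2.3, any numbers $k_1,k_2$ with $|k_i-a(T_i)|\le k^{3/4}+1/k$ satisfy

$$\begin{gathered}\frac k5\le k_i\le\frac{4k}5,\qquad|k_1+k_2-k|\le3k^{3/4},\\ k_1^{3/4}+k_2^{3/4}\ge1.05\,k^{3/4},\qquad(1+3\gamma)A(k_i)\le A(k).\end{gathered} \tag{8}$$

For large $k$, the last two inequalities follow from the first two because $(5/4)^{1/4}>1.05$.

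**Proof of Theorem 2.1.** Fix a real number $m\ge1$. We prove the following statement by induction on $\lceil k\rceil$.

*If $V$ is admissible, $T$ is a Fekete set of $V$, and $k=|T|/m\ge k_0/5$, then there are $T^-\subset T$ and $f_j\in V$, $j\in T^-$, with $f_j(i)=\delta_{ij}$ on $T^-$ and*

$$|T\setminus T^-|\le k-200k^{3/4},\qquad\sum_j|f_j|\le mk_0A(k)\ \text{ on }Z. \tag{9}$$

If $k\le k_0$, take $T^-=T$ and $f_j=\ell_j$. For $k>k_0$, apply Lemma 2.3 with $a_j=1/m$. For $i=1,2$ put

$$V_i=\operatorname{span}\{\ell_j:j\in T_i\},\qquad w_i=\begin{cases}1&\text{on }T,\\ e^{-\gamma}&\text{on }Y_i,\\ k^5e^{-\gamma}&\text{on }Y_{3-i}.\end{cases}$$

The space $w_iV_i$ is admissible and vanishes on $T\setminus T_i$. Choose a Fekete set of it. This set has the form $(T_i\setminus J_i)\cup I_i$, with $J_i\subset T_i$ and $I_i\subset Z\setminus T$. The ratio of its volume $\Delta$ to that of $T_i$ is at least $1$, and it equals the expression in (7), case (a). Hence $|J_i|\le k^{3/4}$.

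By Lemma 2.2(i), the space $\{f\in w_iV_i:f=0\text{ on }I_i\}$ is admissible on $Z$, with Fekete set $T_i\setminus J_i$. The numbers $k_i=|T_i\setminus J_i|/m$ satisfy (8). Apply the induction hypothesis to this space and divide the resulting functions by $w_i$. We obtain a set $T_i^-\subset T_i\setminus J_i$ and functions $f_j\in V_i$, $j\in T_i^-$. They take the required values on $T_i^-$, vanish on $T\setminus T_i$, and satisfy

$$\sum_{j\in T_i^-}|f_j|\le\frac{\Lambda}{w_i},\qquad\Lambda=mk_0\max\{A(k_1),A(k_2)\}.$$

Let $T^-=T_0\cup T_1^-\cup T_2^-$, and put $f_j=\ell_j$ for $j\in T_0$. The interpolation conditions then hold on all of $T^-$.

At a point of $T$, at most one of the three families is nonzero, so $\sum|f_j|\le\Lambda$ there. Since $|T_0|\le m/k\le\Lambda/k$, at every other point

$$\sum_{j\in T^-}|f_j|\le\big(e^\gamma(1+k^{-5})+k^{-1}\big)\Lambda\le(1+3\gamma)\Lambda\le mk_0A(k).$$

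Also, by (8),

$$|T\setminus T^-|\le2k^{3/4}+\sum_{i=1}^2\big(k_i-200k_i^{3/4}\big)\le k-200k^{3/4}. \tag{10}$$

This proves (9).

Now take an increasing sequence of finite sets $Z\supset S$ whose union is dense in $X$. Apply (9) to $U|_Z$ with $m=n/k$. (If $k<k_0/5$, simply use the Lagrange functions of $S$.) Along a subsequence, the set $S^-$ is constant and the functions $f_j$ converge in $U$, since they are bounded on $S$. The limits satisfy (2) with $C=2k_0$.

For the lower bound, take continuous functions $h_1,h_2,\dots\ge0$ on $[0,1]$, each with maximum $1$, whose supports are disjoint and ordered from left to right. Split the first $n+b$ indices into $b$ consecutive groups of sizes $d_1+1,\dots,d_b+1$, where $\sum d_\nu=n$. Let

$$U=\Big\{\sum_{i=1}^{n+b}(-1)^ic_ih_i:\ \text{the }c_i\text{ sum to zero in each group}\Big\}. \tag{11}$$

This space has dimension $n$. A sequence of points at which an element strictly alternates in sign meets at most $d_\nu$ supports of the $\nu$th group, each at most once. Thus $U$ is a weak Chebyshev space.

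Take $b=1$. Any $n-k$ interpolation knots must lie in distinct supports. Interpolating the value $(-1)^i$ at a knot in the support of $h_i$ forces $c_i\ge1$. The other $k+1$ coefficients then sum to at most $-(n-k)$. So the interpolant has norm at least

$$\max\Big\{1,\frac{n-k}{k+1}\Big\}\ge\frac n{4k}.\qquad\square$$

**Proof of Corollary 2.1.** If $\varepsilon n<1$, use Lagrange interpolation at $S$. Otherwise take $k=\lfloor\varepsilon n\rfloor$ in Theorem 2.1. Then

$$\max|c_j|\le\Big\|\sum c_jf_j\Big\|\le\frac C\varepsilon\max|c_j|,$$

and the projection is $f\mapsto\sum f(j)f_j$. $\square$

## 3. The norming set estimates

**Theorem 3.1.** *Let $U,S,n,k$ be as in Theorem 2.1. There is a set $Y\subset X$ with $|Y|\le k$ such that*

$$\|f\|\le C\max\Big\{\frac nk\,\|f\|_S,\ \|f\|_Y\Big\},\qquad f\in U. \tag{12}$$

*In particular, $S\cup Y$ is a norming set with at most $n+k$ knots and constant at most $Cn/k$. For every $1\le k<n$ there is an $n$-dimensional weak Chebyshev space on $[0,1]$ for which every set of $n+k$ knots has norming constant at least $n/(4k)$.*

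**Theorem 3.2.** *Let $U\subset C(X)$ be a weak Chebyshev space of dimension $n$, and let $1\le p<\infty$ and $0<\varepsilon<1$. Let $\mu$ be a finite positive Borel measure on $X$ such that no nonzero element of $U$ vanishes $\mu$-almost everywhere. There is a positive measure $\nu$, supported on at most $(1+\varepsilon)n$ points of $X$, such that*

$$\|f\|_{L^p(\mu)}\le\|f\|_{L^p(\nu)}\le C\varepsilon^{-8}\|f\|_{L^p(\mu)},\qquad f\in U.$$

We do not claim that the exponent $8$ is optimal. For $p=2$, a better constant holds for arbitrary spaces by the theorem of Batson, Spielman and Srivastava [1]. For $p>2$, arbitrary spaces may need of order $n^{p/2}$ knots (see [4]).

The next corollary extends the polynomial reproduction in [18, Lemma 4.3] to all weak Chebyshev spaces.

**Corollary 3.1.** *With $S$ and $Y$ as in Theorem 3.1, for each $x\in X$ there are numbers $u_y(x)$, $y\in S\cup Y$, such that $\sum_y|u_y(x)|\le Cn/k$ and*

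$$\Big|f(x)-\sum_yu_y(x)f(y)\Big|\le\Big(1+C\frac nk\Big)\inf_{g\in U}\|f-g\|,\qquad f\in C(X).$$

Both theorems rest on the following consequence of Lemma 2.3.

**Lemma 3.1.** *In the setting of Lemma 2.3, put $Z_i=Y_i\cup T_0\cup T_i$. Let $w=1$ on $T$ and $w=e^{-\gamma}$ elsewhere. For $i=1,2$ there are a set $T_i'\subset Z_i$, a space $V_i$ of functions on $Z_i$, and a linear map $Q_i:V\to V_i$ with these properties.*

(i) *The space $wV_i$ is admissible, with Fekete set $T_i'$.*

(ii) *The set $T_i'$ arises from $T_0\cup T_i$ by deleting at most $k^{3/4}$ points and adding at most $k^{3/4}$ points of $Y_i$.*

(iii) *For $f\in V$ we have $Q_if=f$ on $T_i'$, and $|f-Q_if|\le2k^{-5}\sum_{j\in T}|f(j)|$ on $Z_i$.*

**Proof.** On $Y_i\cup T$, let $\tilde w$ equal $w$ on $Z_i$ and $k^{-5}$ on $T_{3-i}$. Choose a Fekete set $T^*=(T\setminus J)\cup I$ of $\tilde wV|_{Y_i\cup T}$, where $I\subset Y_i$ and $J\subset T$. The ratio of its weighted volume to that of $T$ is the expression in (7), case (b). Hence $|I|=|J|\le k^{3/4}$.

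Let $g_j\in V$ be the Lagrange functions of $T^*$. Define

$$T_i'=T^*\setminus T_{3-i},\qquad V_i=\operatorname{span}\{g_j|_{Z_i}:j\in T_i'\},\qquad Q_if=\sum_{j\in T_i'}f(j)\,g_j|_{Z_i}.$$

Then (ii) holds, and (i) follows from Lemma 2.2(i). The Fekete property gives $\tilde w(x)|g_j(x)|\le\tilde w(j)$. So for $j\in T^*\cap T_{3-i}$ we have $|g_j|\le e^\gamma k^{-5}\le2k^{-5}$ on $Z_i$, which proves (iii). $\square$

**Proof of Theorem 3.1.** We prove the following statement by induction on $\lceil k\rceil$.

*Let $V$ be admissible, with Fekete set $T$ and masses $a_j\in(0,1]$, where $k=a(T)\ge k_0/5$. Put $a_x=1$ for $x\notin T$. Then there is a set $N$ with $T\subset N\subset Z$ and $|N\setminus T|\le k-200k^{3/4}$ such that*

$$f\in V,\quad|f(y)|\le a_y\ \ (y\in N)\quad\Longrightarrow\quad\|f\|_Z\le k_0A(k). \tag{13}$$

If $k\le k_0$, take $N=T$. The Lagrange formula and (5) give $\|f\|_Z\le k$.

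Let $k>k_0$ and apply Lemma 3.1. The restriction of $wV_i$ to $Y_i\cup T_i'$ is admissible, with Fekete set $T_i'$. We keep the numbers $a_x$, which equal $1$ on $Y_i$. The totals $k_i=a(T_i')$ satisfy (8). Let $N_i$ be the sets given by the induction hypothesis, and put $N=T\cup N_1\cup N_2$. The bound on $|N\setminus T|$ is the computation (10).

Suppose that $|f(y)|\le a_y$ on $N$. By Lemma 3.1(iii), $f-Q_if$ vanishes on $T_i'$ and has modulus at most $2k^{-4}$ on $Y_i$. Therefore

$$|w(y)\,Q_if(y)|\le(1+2k^{-4})\,a_y,\qquad y\in N_i.$$

By the induction hypothesis and (8), on $Y_i$ we have

$$|f|\le e^\gamma(1+2k^{-4})k_0A(k_i)+2k^{-4}\le(1+3\gamma)k_0A(k_i)\le k_0A(k).$$

On $T$ we have $|f|\le1$. This proves (13).

Apply (13) with $T=S$ and $a_j=k/n$, on an increasing sequence of finite sets $Z\supset S$ with dense union. (If $k<k_0/5$, take $N=S$.) List the added points as a $k$-tuple in $X$, padding it if necessary, and pass to a convergent subsequence. By continuity, the limit points form a set $Y$ satisfying (12) with $C=2k_0$.

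For the lower bound, take the space (11) with $b=k+1$ and all $d_\nu\ge\lfloor n/(k+1)\rfloor$. Any $n+k$ knots miss the support of some $h_i$, say in the $\nu$th group. Take $c_i=-d_\nu$, let the other coefficients in that group equal $1$, and let all remaining coefficients vanish. The resulting function has modulus at most $1$ at the knots, and its norm is $d_\nu\ge n/(4k)$. $\square$

**Proof of Theorem 3.2.** Write $\|\cdot\|_\mu$ for $\|\cdot\|_{L^p(\mu)}$. Finitely supported measures approximate $\mu$ weakly, and the corresponding norms converge uniformly on the unit sphere of $U$. It therefore suffices to treat an admissible space $V$ of dimension $n$ on a finite set $Z$, with $\mu$ positive at every point.

*Normalization.* Let $M(x)=\max\{|f(x)|:f\in V,\ \|f\|_\mu\le1\}$. Delete the points where $M=0$, and replace $V$ by $V/M$ and $\mu$ by $M^p\mu$. This does not change the problem, and afterwards $M\equiv1$. In particular $\|f\|_Z\le\|f\|_\mu$.

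For an Auerbach basis $e_1,\dots,e_n$ of $(V,\|\cdot\|_\mu)$ we have $\sum_l|e_l|\ge M=1$. Hence every positive measure $\nu$ on $Z$ satisfies

$$\nu(Z)^{1/p}\le nB_\nu,\qquad B_\nu:=\max\{\|f\|_\nu:f\in V,\ \|f\|_\mu\le1\}. \tag{14}$$

In particular $\mu(Z)^{1/p}\le n$. If $\nu$ is the uniform probability measure on a Fekete set $T$, it follows that

$$\|f\|_\nu\le\|f\|_\mu\le n\|f\|_Z\le n\sum_{j\in T}|f(j)|\le n^2\|f\|_\nu. \tag{15}$$

Put $n_0=k_0\varepsilon^{-4}$. For $n\le n_0$, (15) proves the theorem after rescaling $\nu$.

*Induction.* We show that for $n\ge n_0/5$ there is a measure $\nu$ with at most $(1+\varepsilon)n-200n^{3/4}$ atoms such that

$$\frac{\|f\|_\mu}{n_0^2A(n)}\le\|f\|_\nu\le A(n)\|f\|_\mu,\qquad f\in V. \tag{16}$$

For $n_0/5\le n\le n_0$ this follows from (15), because $\varepsilon n\ge200n^{3/4}$.

Let $n>n_0$. Normalize as above and apply Lemma 3.1 with all masses equal to $1$. Then $k=n$ and $T_0=\varnothing$, so $Z_1,Z_2$ partition $Z$. The dimensions $n_i=\dim V_i$ satisfy (8). Let $\nu_i$ be the measure given by the induction hypothesis for $V_i$ and $\mu|_{Z_i}$, and put $\nu=\nu_1+\nu_2$. Its number of atoms is at most

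$$(1+\varepsilon)(n+3n^{3/4})-210n^{3/4}\le(1+\varepsilon)n-200n^{3/4}.$$

Let $\|f\|_\mu=1$, and define $\tilde f=Q_if$ on $Z_i$. Then $\|f-\tilde f\|_Z\le2n^{-4}$, so (14) gives

$$\|f-\tilde f\|_\mu\le2n^{-3},\qquad\|f-\tilde f\|_\nu\le2n^{-3}B_\nu.$$

Put $A'=\max_iA(n_i)$. Summing $p$th powers over $Z_1$ and $Z_2$ shows that $\tilde f$ satisfies (16) with $A'$ in place of $A(n)$. Thus

$$B_\nu\le A'(1+2n^{-3})+2n^{-3}B_\nu,$$

and (8) gives $B_\nu\le A(n)\le2$. In the other direction,

$$\|f\|_\nu\ge\frac{1-2n^{-3}}{n_0^2A'}-4n^{-3}\ge\frac{1-10/n}{n_0^2A'}\ge\frac1{n_0^2A(n)}.$$

This proves (16). Rescaling $\nu$ completes the proof. $\square$

**Proof of Corollary 3.1.** By (12), $g|_{S\cup Y}\mapsto g(x)$ is a well-defined functional of norm at most $Cn/k$ on a subspace of $\ell_\infty(S\cup Y)$. Let $u_y(x)$ be the coefficients of a norm-preserving extension. They reproduce every $g\in U$, and the estimate follows on replacing $f$ by $f-g$. $\square$

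## 4. Mercer kernels with Chebyshev expansions

**Theorem 4.1.** *Let $K(x,y)=\sum_{l\ge1}\psi_l(x)\psi_l(y)$, where $\psi_1,\dots,\psi_n$ span an $n$-dimensional weak Chebyshev space in $C(X)$ for every $n$. Suppose that, for some $c,\tau>0$,*

$$\sum_{l\ge n}\psi_l(x)^2\le c^2n^{-2\tau},\qquad x\in X,\ n\ge1.$$

*Then, with a constant depending only on $\tau$,*

$$\ln\mathcal N(B_R,\eta)\le C_\tau\Big(\frac{cR}\eta\Big)^{2/(1+2\tau)},\qquad\eta>0.$$

**Corollary 4.1.** *Let $\phi_1,\phi_2,\dots\in C(X)$ be uniformly bounded and orthonormal for a probability measure $\mu$. Suppose that each initial segment spans a weak Chebyshev space. If $\lambda_l\asymp l^{-\alpha}$ with $\alpha>1$, then the kernel $\sum_l\lambda_l\phi_l(x)\phi_l(y)$ satisfies*

$$\ln\mathcal N(B_R,\eta)\asymp(R/\eta)^{2/\alpha}\qquad\text{as }\eta/R\to0.$$

Once the norming sets are available, the proof follows the standard route from Gaussian small ball probabilities to entropy, due to Kuelbs and Li [3]. We use Šidák's inequality [19]: for centered jointly Gaussian variables $\xi_i$,

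$$\mathbb P(|\xi_i|\le b_i\text{ for all }i)\ge\prod_i\mathbb P(|\xi_i|\le b_i).$$

**Proof of Theorem 4.1.** We may take $c=R=1$. The ball $B_1$ consists of the functions $f_v=\sum v_l\psi_l$ with $\|v\|_{\ell_2}\le1$. These have uniform norm at most $1$, so we may assume $\eta\le1$.

By Theorem 3.1, the span of the first $2^{j+1}$ functions $\psi_l$ has a norming set $N_j$ with at most $2^{j+2}$ points and an absolute constant $C$. Therefore

$$\|f_v\|\le C\sum_{j\ge0}\max_{y\in N_j}\Big|\sum_{2^j\le l<2^{j+1}}v_l\psi_l(y)\Big|. \tag{17}$$

Let $v$ be a standard Gaussian vector in the first $d$ coordinates. The inner sums at level $j$ have standard deviation at most $2^{-j\tau}$. Given $0<\delta\le1$, define the real number $J\ge0$ by $2^{-J\tau}=\delta$. Put $\delta_j=b\delta2^{-\tau|j-J|/2}$, with $b=b(\tau)>0$ so small that $C\sum_j\delta_j\le\delta$.

Let $H(u)=-\ln\mathbb P(|\xi|\le u)$ for a standard Gaussian $\xi$. Then $H(u)=O(1+|\ln u|)$ for $u\le1$, and $H(u)=O(e^{-u^2/2})$ for $u\ge1$. By (17) and Šidák's inequality, uniformly in $d$,

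$$-\ln\mathbb P(\|f_v\|\le\delta)\le\sum_{j\ge0}2^{j+2}H\big(b\,2^{\tau(j-J)-\tau|j-J|/2}\big)\le C_\tau2^J=C_\tau\delta^{-1/\tau}.$$

Let $v^1,\dots,v^M$ lie in the unit ball of $\ell_2$ and satisfy $\|f_{v^i}-f_{v^j}\|>\eta$ for $i\ne j$. After truncation we may assume that they lie in some $\mathbb R^d$. Put

$$s=\eta^{-1/(1+2\tau)},\qquad D=\{v\in\mathbb R^d:\|f_v\|\le s\eta/2\}.$$

The sets $sv^i+D$ are disjoint. Since $D$ is symmetric, each has Gaussian measure at least $e^{-s^2/2}$ times that of $D$. Hence

$$\ln M\le\frac{s^2}2+C_\tau\Big(\frac{s\eta}2\Big)^{-1/\tau}\le C'_\tau\,\eta^{-2/(1+2\tau)}.$$

A maximal separated family gives the required covering. $\square$

**Proof of Corollary 4.1.** The upper bound is Theorem 4.1 with $\psi_l=\sqrt{\lambda_l}\,\phi_l$ and $\tau=(\alpha-1)/2$.

For the lower bound, $B_R$ contains an $n$-dimensional $L^2(\mu)$ ball of radius $c'Rn^{-\alpha/2}$, with $c'>0$ independent of $n$. The uniform norm dominates the $L^2(\mu)$ norm. Comparing volumes gives $\mathcal N(B_R,\eta)\ge2^n$ whenever $c'Rn^{-\alpha/2}\ge2\eta$. $\square$

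For comparison, Theorem 4.1 bounds $\ln\mathcal N(B_R,\eta)$ by $O((R/\eta)^{2/\alpha})$ for the Legendre kernel $\sum_l(1+l)^{-\alpha}P_l(x)P_l(y)$ and every $\alpha>1$. The bound in [18, Theorem 4.1] has order $(R/\eta)\ln(R/\eta)$ and requires $\alpha>2$. The lower bound of Corollary 4.1 does not apply to this kernel, because the orthonormal Legendre polynomials are not uniformly bounded.
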